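# Optimal dimension-free convergence ball for generalized equations with positive definite derivative at the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in F(x)+T(x)$ in a Hilbert space. Here $T$ is maximal monotone, $F'(x^*)$ is positive definite at a solution $x^*$, and $F'$ satisfies the radius Lipschitz condition with a positive nondecreasing average $L$. The optimal convergence radius of Newton's method for this class is smaller than the uniqueness radius $\hat r$. For constant $L$ the two are $2/(3L)$ and $2/L$.

Given the constants of the class and a bound $t<\hat r$ on the initial error, we show that a Newton method with explicit scalar shifts converges R-quadratically. In dimension at least two, its error bound after one evaluation is exactly the best that any method can guarantee.

For $t>\hat r$, every deterministic method using $F$ and its derivatives needs, in the worst case, exponentially many evaluations in the dimension to reach the uniqueness ball. This holds even if the radius Lipschitz condition is valid on the whole space and the solution is unique. The exponential bound also holds for randomized methods when the condition is imposed only on a ball of radius slightly larger than $t$.

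*2020 Mathematics Subject Classification.* 49J40, 65J15, 65Y20.

*Key words and phrases.* Newton's method, generalized equation, convergence ball, uniqueness ball, minimax error, lower bound.

## 1. Introduction

How close to a regular zero must Newton's method be started? If the derivative has normalized Lipschitz constant $L$, the sharp answer is $2/(3L)$; see Traub and Woźniakowski [15]. X. Wang [18] replaced the constant by a function $L$, so as to include Smale's $\gamma$-theory [13], and found the optimal radii of the convergence ball and of the uniqueness ball.

We are concerned with the corresponding question for inclusions. Let $H$ be a real Hilbert space, let $F:H\to H$ be Fréchet differentiable, and let $T:H\rightrightarrows H$ be maximal monotone. The problem

$$0\in F(x)+T(x) \tag{1.1}$$

includes equations ($T=0$) and variational inequalities ($T$ a normal cone). The generalized Newton method, studied by Uko [16], linearizes $F$ at the current point and leaves $T$ unchanged.

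J. Wang [17] analysed this method when $F'(x^*)$ is positive definite, not necessarily symmetric, and $F'$ satisfies the radius Lipschitz condition with $L$ average. Put

$$a(t)=\frac1t\int_0^tL(u)(t-u)\,du,\qquad b(t)=\frac1t\int_0^tL(u)u\,du. \tag{1.2}$$

By [17, Theorems 3.3 and 4.1], Newton's method converges within distance $\bar r$ of $x^*$, and $x^*$ is the only solution within distance $\hat r$, where

$$a(\bar r)+2b(\bar r)=1,\qquad a(\hat r)=1.$$

Silva [12] recast these results in terms of majorant functions and proved that $\bar r$ is optimal for Newton's method. Strongly regular inclusions are treated in [4]. Enlargements of the kind given in [1] require an additional, smaller center Lipschitz constant, and so leave the worst case unchanged.

Our purpose is to determine how far the convergence theorem of [17] can be improved if its hypotheses are kept and the method is allowed to change. These hypotheses force $F'$ to be positive definite only at distances $t$ with $a(t)+b(t)<1$. In the outer part of the uniqueness ball, $F'$ may be singular or negative definite. Nevertheless, the limiting radius turns out to be $\hat r$.

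1. Given the constants in the hypotheses and a bound $t<\hat r$ on the initial error, a shifted Newton method converges R-quadratically, with bounds independent of the dimension (Theorem 3.2). Each step evaluates $F$ and $F'$ once and solves one strongly monotone linearized inclusion.
2. If $\dim H\ge2$, no method has a smaller worst-case error after one evaluation, for any $t<\hat r$ (Theorem 4.4).
3. If $t>\hat r$, every deterministic method in $\mathbb R^n$ needs exponentially many evaluations in $n$ in the worst case, even when the hypotheses hold on all of $\mathbb R^n$ and the solution is unique (Theorem 4.5). So does every randomized method when the hypotheses are imposed only on a ball of radius slightly larger than $t$ (Theorem 4.6).

Thus the radius is tripled under the classical Lipschitz condition, and under the $\gamma$-condition it grows from $(5-\sqrt{17})/(4\gamma)$ to $1/(2\gamma)$. Unlike Newton's method, ours uses the constants of the problem. The lower bounds allow every competing method to use them too. We do not claim exact optimality after two or more evaluations.

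Shifting the derivative by a multiple of the identity is an old device [5]. It also underlies cubic regularization for minimization [10] and Newton proximal methods for monotone $F$ [8]. What is new here, to our knowledge, is the optimal shift and the identification of $\hat r$ as the threshold. Exact worst-case analyses of particular Newton-type steps were given by Hildebrand [6] for self-concordant functions and by Rubbens et al. [11] in one variable. Our lower bounds use the resisting oracles and hidden directions of Nemirovsky and Yudin [9]. Dimension-dependent lower bounds for other classes of equations appear in [7, 14].

Section 2 contains the hypotheses and a linearization estimate. The method is analysed in Section 3, and the lower bounds are proved in Section 4. Section 5 treats the classical Lipschitz condition, the $\gamma$-condition and analytic maps.

## 2. Notions and preliminaries

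We write $\mathbf B(x,r)$ for the open ball and $v\otimes w$ for the operator $h\mapsto\langle w,h\rangle v$. Throughout, $L:[0,\infty)\to[0,\infty)$ is nondecreasing and positive on $(0,\infty)$. A function given on a bounded interval is continued as a constant beyond the radii under consideration.

For $t>0$ define the measure $d\nu_t(\tau)=tL(t\tau)\,d\tau$ on $[0,1]$. It increases with $t$, and

$$a(t)=\int(1-\tau)\,d\nu_t,\qquad b(t)=\int\tau\,d\nu_t .$$

The function $a$ is continuous, and $a(t)/t$ is positive and nondecreasing. Hence $\hat r$ is well defined, and $a(t)\le t/\hat r$ for $t\le\hat r$.

**Definition 2.1.** Let $\mu>0$ and $0<r\le\infty$. Problem (1.1) satisfies $\mathrm H(\mu,L,r)$ at a solution $x^*$ if

$$\langle F'(x^*)y,y\rangle\ge\mu\|y\|^2\qquad\text{for all } y\in H,$$

and if, for all $x\in\mathbf B(x^*,r)$ and $\tau\in[0,1]$,

$$\|F'(x)-F'(x^*+\tau(x-x^*))\|\le\mu\int_{\tau\|x-x^*\|}^{\|x-x^*\|}L(u)\,du. \tag{2.1}$$

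These are the hypotheses of [17, Theorem 3.3] when $1/\mu$ is the norm of the inverse of the symmetric part of $F'(x^*)$.

On replacing $F$ by $\mu^{-1}(F(x^*+\cdot)-F(x^*))$ and $T$ by $\mu^{-1}(T(x^*+\cdot)+F(x^*))$, we may assume in proofs that

$$x^*=0,\qquad\mu=1,\qquad F(0)=0\in T(0). \tag{2.2}$$

We then put

$$E_x(y)=F(x)+F'(x)(y-x)-F'(0)y.$$

**Lemma 2.2.** *Assume $\mathrm H(1,L,r)$ and (2.2). Let $x\in\mathbf B(0,r)$ with $\|x\|\le t$. Then*

$$\|E_x(y)\|\le\int\|y-\tau x\|\,d\nu_t(\tau)\qquad\text{for all } y\in H. \tag{2.3}$$

*If moreover $1+\lambda>\nu_t([0,1])$, then the inclusion*

$$0\in F(x)+(F'(x)+\lambda I)(y-x)+T(y)$$

*has a unique solution $y$, and*

$$\|y\|^2+\lambda\langle y-x,y\rangle\le\|y\|\,\|E_x(y)\|. \tag{2.4}$$

*Proof.* For $0\le\tau<\tau'\le1$, condition (2.1) at the point $\tau'x$ and the monotonicity of $L$ give

$$\|F'(\tau'x)-F'(\tau x)\|\le\nu_t([\tau,\tau']).$$

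Hence $h(\tau)=F(\tau x)+F'(\tau x)(y-\tau x)$ satisfies

$$h(\tau')-h(\tau)=\big(F'(\tau'x)-F'(\tau x)\big)(y-\tau x)+O(|\tau'-\tau|^2)$$

uniformly. Since $E_x(y)=h(1)-h(0)$, summing over partitions of $[0,1]$ with mesh tending to zero proves (2.3).

The operator $F'(x)+\lambda I$ is coercive with constant $1+\lambda-\nu_t([0,1])$. The sum of a bounded coercive linear operator and a maximal monotone operator takes each value at exactly one point [16, Lemma 2.2], so $y$ exists and is unique. Monotonicity of $T$ and $0\in T(0)$ give

$$\langle F'(0)y+E_x(y)+\lambda(y-x),\,y\rangle\le0,$$

which implies (2.4). □

We shall also use the spherical cap estimate [2, Lemma 2.2]. If $e$ is uniformly distributed on the unit sphere of $\mathbb R^n$, $v\ne0$ and $0<\varepsilon<1$, then

$$\Pr\{\langle v,e\rangle\ge\varepsilon\|v\|\}\le\exp(-n\varepsilon^2/2). \tag{2.5}$$

## 3. Convergence ball

For $0<q\le1$ let

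$$D_q(\tau)=\sqrt{1-2\tau+\tau^2/q^2}=\sqrt{(1-\tau)^2+(q^{-2}-1)\tau^2}.$$

Fix $0<t<\hat r$. The integral $\int D_q\,d\nu_t$ is continuous and strictly decreasing in $q$. It tends to infinity as $q\to0$ and equals $a(t)<1$ at $q=1$. We can therefore define $q(t)\in(0,1)$ and $\lambda(t)>0$ by

$$\int D_{q(t)}\,d\nu_t=1,\qquad\lambda(t)=\int\frac{\tau}{D_{q(t)}(\tau)}\,d\nu_t(\tau). \tag{3.1}$$

The function $q(t)$ is nondecreasing. Integrating $D_q(\tau)\le1-\tau+\tau\sqrt{q^{-2}-1}$ gives

$$q(t)\le\frac{b(t)}{\sqrt{b(t)^2+(1-a(t))^2}}. \tag{3.2}$$

For comparison, the factor for Newton's method in [17] is $b/(1-a-b)$.

**Algorithm 3.1.** Choose $x_0\in H$ and $t_0\in(0,\hat r)$. Given $x_k$ and $t_k$, determine $x_{k+1}$ from

$$0\in F(x_k)+\big(F'(x_k)+\mu\lambda(t_k)I\big)(x_{k+1}-x_k)+T(x_{k+1}), \tag{3.3}$$

and put $t_{k+1}=q(t_k)t_k$.

**Theorem 3.2.** *Suppose that $\mathrm H(\mu,L,r)$ holds at $x^*$, that $x_0\in\mathbf B(x^*,r)$, and that $\|x_0-x^*\|\le t_0<\hat r$. Then each inclusion (3.3) is strongly monotone and uniquely solvable, and*

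$$\|x_{k+1}-x^*\|\le q(t_k)\|x_k-x^*\|\le t_{k+1}\qquad(k\ge0).$$

*Moreover, $t_k\downarrow0$ and*

$$t_{k+1}\le\frac{L(t_0)}{2(1-a(t_0))}\,t_k^2 .$$

*Proof.* Assume (2.2). Suppose that $x=x_k$ lies in $\mathbf B(0,r)$ and that $\|x\|\le t=t_k$. Write $q=q(t)$, $D=D_q$ and

$$I_j=\int\frac{\tau^j}{D}\,d\nu_t\qquad(j=0,1,2).$$

Then $\lambda=\lambda(t)=I_1$. Expanding $1=\int D^2/D\,d\nu_t$ gives

$$1+2\lambda-I_0=I_2/q^2>0. \tag{3.4}$$

Since $1\le\frac12(D+1/D)$, we obtain $\nu_t([0,1])\le\frac12(1+I_0)<1+\lambda$. Thus Lemma 2.2 applies to $y=x_{k+1}$. By (2.3), (2.4) and the arithmetic–geometric mean inequality,

$$\begin{aligned}(1+\lambda)\|y\|^2-\lambda\langle x,y\rangle&\le\frac12\int\Big(D\|y\|^2+\frac{\|y-\tau x\|^2}{D}\Big)d\nu_t\\&=\frac{1+I_0}{2}\|y\|^2-I_1\langle x,y\rangle+\frac{I_2}{2}\|x\|^2 .\end{aligned}$$

The inner products cancel, and (3.4) gives $\|y\|\le q\|x\|$. This completes the induction.

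As $q(t_k)\le q(t_0)<1$, we have $t_k\downarrow0$. The last assertion follows from (3.2) and $b(t_k)\le t_kL(t_0)/2$. □

The cost grows slowly as $t_0$ approaches $\hat r$.

**Corollary 3.3.** *In Theorem 3.2 let $t_0=(1-\delta)\hat r$, and let $0<\varepsilon<1$. Then $\|x_k-x^*\|\le\varepsilon\hat r$ after*

$$O\big(\log^2(2/\delta)+\log\log(4/\varepsilon)\big)$$

*steps. The implied constant depends only on $L$.*

*Proof.* Put $\delta_k=1-t_k/\hat r$ and $\xi=q(t_k)^{-2}-1$. Then

$$\delta_k\le1-a(t_k)=\int\big(D_{q(t_k)}-(1-\tau)\big)d\nu_{t_k}\le\hat rL(\hat r)\int_0^1\frac{\xi\,dv}{\sqrt{v^2+\xi}}\le C\xi\log(2+1/\xi).$$

Hence $1-q(t_k)\ge c\,\delta_k/\log(2/\delta)$, where $c>0$ depends only on $L$. While $\delta_k\le\frac12$, each step therefore multiplies $\delta_k$ by at least $1+c/(2\log(2/\delta))$. So $t_k\le\hat r/2$ after $O(\log^2(2/\delta))$ steps. From then on $t_{k+1}\le\min\{q(\hat r/2)t_k,\ L(\hat r)t_k^2\}$, which gives the second term. □

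## 4. Lower bounds and the uniqueness ball

In this section $T=0$ and $\mu=1$. A *deterministic method* produces points $x_1,x_2,\dots$, where $x_{k+1}$ is an arbitrary function of $x_0$, the constants of the problem, and the germs of $F$ at $x_0,\dots,x_k$. An evaluation thus reveals $F$ and all its derivatives at one point. A *randomized method* also depends measurably on a random seed.

### 4.1. Modification along a ray

For $x=s\omega$ with $s>0$ and $\|\omega\|=1$, write $\partial F'(x)=\frac{d}{ds}F'(s\omega)$. Call a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ *admissible* if $F(0)=0$, the symmetric part of $F'(0)$ is $I$, and for some $\theta<1$

$$\|\partial F'(x)\|\le\theta L(\|x\|)\qquad(x\ne0).$$

Integration along rays shows that an admissible map satisfies $\mathrm H(1,L,\infty)$ at $0$.

**Lemma 4.1.** *Let $h\ge0$ be continuous on $[0,t]$ with $\int_0^tLh>1$. There are $\theta\in(0,1)$ and a smooth nondecreasing function $\ell:\mathbb R\to[0,\infty)$, vanishing near $(-\infty,0]$, such that*

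$$\ell(u)\le\theta L(\theta u)\quad(u\ge0),\qquad\int_0^t\ell h=1.$$

*Proof.* Extend $L$ by zero to the negative axis, and convolve $\theta L(\theta\,\cdot)$ with a mollifier supported in $[\eta,2\eta]$. For $\theta$ near $1$ and small $\eta>0$, the integral of the result against $h$ exceeds $1$. Divide by this integral. □

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\varepsilon<1$ put $\chi_\varepsilon(s)=\chi(\varepsilon\log(s/\varepsilon))$ and $\chi_\varepsilon(0)=1$. Then $\chi_\varepsilon=1$ near $0$, $\chi_\varepsilon=0$ on $[\varepsilon,\infty)$, and

$$s|\chi_\varepsilon'(s)|+s^2|\chi_\varepsilon''(s)|=O(\varepsilon). \tag{4.1}$$

**Lemma 4.2.** *Let $F$ be smooth near $z$, let $R(x)=F(x)-F(z)-F'(z)(x-z)$, and put*

$$\tilde F=F-\chi_\varepsilon(\|\cdot-z\|)R.$$

*Then $\tilde F(x)=F(z)+F'(z)(x-z)$ near $z$, and $\tilde F=F$ outside $\mathbf B(z,\varepsilon)$. Moreover,*

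$$\tilde F=F+O(\varepsilon^2),\qquad\tilde F''=\big(1-\chi_\varepsilon(\|\cdot-z\|)\big)F''+O(\varepsilon),$$

*with constants depending only on a bound for $\|F''\|$ near $z$.*

*Proof.* Use the product rule, (4.1), and the bounds $R(x)=O(\|x-z\|^2)$ and $R'(x)=O(\|x-z\|)$. □

The next lemma lets us prescribe derivatives transversal to a ray while hardly changing the values of the map.

**Lemma 4.3.** *Let $F$ be admissible, and let $z=d\omega$ with $d>0$ and $\|\omega\|=1$. Let $M(s)$, $s\ge0$, be a smooth family of matrices such that, for some $s_0>0$ and $\theta<1$,*

$$M(s)\omega=F'(s\omega)\omega\quad\text{and}\quad\|M'(s)\|\le\theta L(s)\quad(s\ge0),\qquad M(s)=F'(s\omega)\quad(s\le s_0).$$

*Let $\delta>0$ and an open cone containing $\omega$ be given. Then there is an admissible $\tilde F$ which equals $F$ near $0$ and outside the cone, satisfies $\|\tilde F(x)-F(x)\|\le\delta\|x\|$ everywhere, and satisfies*

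$$\tilde F(x)=F(z)+M(d)(x-z)\qquad\text{near } z. \tag{4.2}$$

*Proof.* We may assume that $\theta$ is also an admissibility constant for $F$. Take a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,d]$ and to $0$ on $[d+1,\infty)$. Define

$$N(s)=\int_0^s\zeta(u)\big(M'(u)-\partial F'(u\omega)\big)\,du.$$

Then $N(s)\omega=0$ and $N(d)=M(d)-F'(z)$. Also $N=0$ on $[0,s_0]$, and $N'$ is supported in $[s_0,d+1]$.

Let $P=I-\omega\otimes\omega$ and $s=\langle x,\omega\rangle$. For $s>0$ put

$$\Psi(x)=\chi_\varepsilon(\|Px\|/s)\,Px,\qquad F_1(x)=F(x)+N(s)\Psi(x),$$

and put $F_1=F$ elsewhere. The map $F_1$ is smooth, with $F_1(z)=F(z)$ and $F_1'(z)=M(d)$. It differs from $F$ only in the cone $\|Px\|\le\varepsilon s$, and there by $O(\varepsilon\|x\|)$. Since $\Psi$ is homogeneous of degree one,

$$\partial F_1'(x)=\partial F'(x)+\frac{sN'(s)\Psi'(x)+\big((sN''(s)+N'(s))\Psi(x)\big)\otimes\omega}{\|x\|}.$$

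The added term vanishes unless $s_0\le s\le d+1$ and $\|Px\|\le\varepsilon s$. On that set,

$$\Psi=O(\varepsilon),\qquad\Psi'=\chi_\varepsilon P+O(\varepsilon),\qquad s/\|x\|=1+O(\varepsilon),\qquad\partial F'(x)=\partial F'(s\omega)+O(\varepsilon),$$

where the second estimate uses (4.1). As $N'P=N'$, it follows that

$$\partial F_1'(x)=(1-\chi_\varepsilon\zeta)\,\partial F'(s\omega)+\chi_\varepsilon\zeta\,M'(s)+O(\varepsilon).$$

The norm of this operator is at most $\theta L(\|x\|)+O(\varepsilon)$. Since $L(\|x\|)\ge L(s_0)>0$ on the set in question, $F_1$ is admissible for small $\varepsilon$. Finally, apply Lemma 4.2 to $F_1$ at $z$ with a sufficiently small parameter. □

The two small parameters in this proof depend only on $L,d,s_0,\theta,\delta$, the aperture of the cone, and operator norm bounds on bounded sets for the derivatives of $F$ and $M$ up to order three. If these data are independent of $n$, so is the radius of the neighbourhood in (4.2).

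### 4.2. The exact error after one evaluation

**Theorem 4.4.** *Let $\dim H\ge2$, $x_0\in H$, $0<t<\hat r$ and $0<\rho<q(t)t$. There are two smooth maps which coincide near $x_0$ and satisfy $\mathrm H(1,L,\infty)$ at zeros $x_+^*$ and $x_-^*$, respectively, with*

$$\|x_0-x_\pm^*\|=t,\qquad\|x_+^*-x_-^*\|=2\rho.$$

*Consequently, over problems satisfying $\mathrm H(1,L,r)$ with $\|x_0-x^*\|\le t<r$, the least worst-case value of $\|x_1-x^*\|$ is exactly $q(t)t$.*

*Proof.* By taking products with the identity map, it suffices to work in $\mathbb R^2=\mathbb C$. This preserves (2.1) because $L$ is nondecreasing. After a translation let $x_0=\rho+i\sqrt{t^2-\rho^2}$, and put $\omega=x_0/t$. Then

$$|\rho-s\omega|=\rho\,D_{\rho/t}(s/t)>0.$$

As $\rho/t<q(t)$, Lemma 4.1 provides $\ell$ with $\int_0^t\ell(s)|\rho-s\omega|\,ds=\rho$. Define the complex multiplication operators

$$M(s)=1+i\beta-\int_0^s\ell(u)\frac{|\rho-u\omega|}{\rho-u\omega}\,du,$$

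choosing $\beta\in\mathbb R$ so that $B=M(t)$ is real. The map

$$F(x)=M(0)x+\int_0^{\langle x,\omega\rangle}(M(s)-M(0))\,\omega\,ds$$

is admissible, because $\|F''(x)\|\le\ell(\langle x,\omega\rangle)$. Lemma 4.3 gives an admissible $F_+$ equal to $F(x_0)+B(x-x_0)$ near $x_0$. Integration by parts yields

$$F(x_0)+B(\rho-x_0)=M(0)\rho+\int_0^tM'(s)(\rho-s\omega)\,ds=i\beta\rho.$$

Thus $F(x_0)$ is purely imaginary. Since $B$ is real, the reflected map

$$F_-(x)=-\overline{F_+(2\rho-\bar x)}$$

coincides with $F_+$ near $x_0$. The two maps satisfy the hypotheses at $x_+^*=0$ and $x_-^*=2\rho$.

A method produces the same $x_1$ for both maps, so its error is at least $\rho$ for one of them. The same is true of the expected error of a randomized method. Let $\rho\uparrow q(t)t$ and use Theorem 3.2 for the upper bound. □

### 4.3. Beyond the uniqueness ball

For constant $L$, the map $x\mapsto(1-\frac L2\langle x,e\rangle)x$ with $\|e\|=1$ satisfies the hypotheses and vanishes on a whole hyperplane tangent to the uniqueness ball. We shall move such a hyperplane slightly outward and bend it through all the points that a method evaluates. A small perturbation removes the zeros on it, and Lemma 4.3 makes the derivatives at those points uninformative.

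**Theorem 4.5.** *Let $t>\hat r$. There are $c,\alpha>0$ and $n_0$, depending only on $L$ and $t$, with the following property. For every $n\ge n_0$, every deterministic method in $\mathbb R^n$ and every $x_0$, there is a smooth map $F$ such that:*

(i) *$F$ has exactly one zero $x^*$, with $F'(x^*)=I$ and $\|x_0-x^*\|=t$;*

(ii) *$\mathrm H(1,L,\infty)$ holds at $x^*$;*

(iii) *$\|x_k-x^*\|>\hat r$ and $\|F(x_k)\|=c$ for all $0\le k\le\exp(\alpha n)$.*

*Proof.* **Step 1: a family of admissible maps.** Since $a(t)>1$, Lemma 4.1 gives $\theta$ and $\ell$ with $\int_0^t\ell(u)(1-u/t)\,du=1$. Put

$$m(s)=1-\int_0^s\ell(u)(1-u/s)\,du\quad(s>0),\qquad m(s)=1\quad(s\le0).$$

For $s>0$ we have $-m'(s)=s^{-2}\int_0^su\,\ell(u)\,du\in[0,\ell(s)/2]$. Thus $m$ is smooth and nonincreasing, and $t$ is its only zero. Also $2m'+sm''=-\ell$, so

$$|m'(s)|+|m'(s)+sm''(s)|=\ell(s). \tag{4.3}$$

Let $\kappa=\int_0^t\ell-1>0$. Choose a smooth $\psi:\mathbb R\to[0,1]$ which rises from $0$ to $1$, with $\psi'$ supported in a compact subinterval of $(0,t)$ on which $\ell>0$. Then choose $K>1$ and $c>0$ with

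$$K\ell+cK^2|\psi''|\le\theta^{-1/2}\ell. \tag{4.4}$$

In particular $K\theta\le1$. These choices depend only on $L$ and $t$.

Fix a unit vector $w$. Let $p:\mathbb R^n\to\mathbb R$ be positively homogeneous of degree one and smooth away from $0$, with $\|\nabla p\|\le K$. Define

$$F_p(x)=m(p(x))\,x+c\,\psi(p(x))\,w.$$

This map is smooth and equals the identity near $0$. With $\omega=x/\|x\|$ and the scalar functions evaluated at $p(x)$,

$$\partial F_p'(x)=p(\omega)m'I+\big[(m'+p(x)m'')\,\omega+c\,p(\omega)\psi''w\big]\otimes\nabla p(\omega).$$

By (4.3) and (4.4), its norm is at most $\theta^{-1/2}\ell(K\|x\|)\le\theta^{1/2}L(\|x\|)$. So $F_p$ is admissible.

Suppose that $p(z)=t$. Put $\omega=z/\|z\|$, $\beta=t/\|z\|\le K$ and

$$M(s)=\Big(1-\int_0^{\beta s}\ell\Big)I+c\beta\,\psi'(\beta s)\,w\otimes\omega.$$

Then $M(s)\omega=F_p'(s\omega)\omega$, and $M(s)=I$ for small $s$. By (4.4), $\|M'(s)\|\le\theta^{1/2}L(s)$. Finally, $M(\|z\|)=-\kappa I$. Lemma 4.3 therefore changes $F_p$, within an arbitrarily narrow cone about $z$, into an admissible map equal to

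$$cw-\kappa(x-z)\qquad\text{near } z. \tag{4.5}$$

**Step 2: the hidden direction.** Choose $\varepsilon\in(0,\frac12)$ with $1+3\varepsilon\le K$ and $t\sqrt{1-\varepsilon^2}>\hat r$. Put $\alpha=\varepsilon^2/10$ and $N=\lfloor\exp(\alpha n)\rfloor$.

Assume $x_0=0$. Run the method, answering the evaluation at $x_k$ with the germ of $cw-\kappa(x-x_k)$. This determines $x_1,\dots,x_N$.

For large $n$ there is a unit vector $e$ such that

$$|\langle v,e\rangle|\le\varepsilon\|v\|\quad\text{whenever $v$ lies in the span of two of } x_1,\dots,x_N,w. \tag{4.6}$$

Indeed, apply (2.5), with $\varepsilon/\sqrt2$, to the vectors of an orthonormal basis of each such span and to their negatives. A random $e$ then fails (4.6) with probability at most $4(N+1)^2\exp(-n\varepsilon^2/4)<1$.

Put $z_k=x_k+te$. By (4.6), $\|z_k\|\ge t\sqrt{1-\varepsilon^2}>\hat r$.

**Step 3: the choice of $p$.** Let $U$ consist of the unit vectors $z_k/\|z_k\|$ and $\pm w$. Write each as $\omega=v+\beta e$, where $(v,\beta)$ is $(x_k,t)/\|z_k\|$ or $(\pm w,0)$, respectively. Projecting onto $e^\perp$ and using (4.6), we get

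$$1\ge\sqrt{1-\varepsilon^2}\,\|v\|,\qquad\|\omega-\omega'\|\ge\sqrt{1-\varepsilon^2}\,\|v-v'\|.$$

In particular, $\omega$ determines $(v,\beta)$, and distinct points $z_k$ lie on distinct rays.

The function $g(\omega)=-\langle v,e\rangle$ on $U$ has supremum norm and Lipschitz constant at most $\varepsilon/\sqrt{1-\varepsilon^2}<2\varepsilon$. Extend it to $\mathbb R^n$ with the same two bounds, mollify it, and restore its finitely many prescribed values by adding small bump functions. We obtain a smooth extension with $|g|\le2\varepsilon$ and $\|\nabla g\|\le2\varepsilon$. Set

$$p(x)=\langle x,e\rangle+\|x\|\,g(x/\|x\|),\qquad p(0)=0.$$

Then $\|\nabla p\|\le1+\sqrt8\,\varepsilon\le K$, and $p(\omega)=\beta$ on $U$. Hence $p(z_k)=t$ and $p(\pm w)=0$.

**Step 4: conclusion.** Suppose that $F_p(x)=0$. Then $p(x)\ne t$, since otherwise $F_p(x)=cw$. So $m(p(x))\ne0$, and $x$ is a multiple of $w$. But then $p(x)=0$ and $F_p(x)=x$. Thus $0$ is the only zero of $F_p$.

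On a narrow closed cone about $z_k$, the function $p(x)/\|x\|$ has a positive lower bound. So does $\|F_p(x)\|/\|x\|$: it equals $1$ near $0$, never vanishes, and is at least $|m(2t)|-c/\|x\|$ for large $x$.

Perform the modification (4.5) successively at the distinct points $z_k$, in disjoint cones of this kind. Take $\delta$ in Lemma 4.3 smaller than the lower bounds for $\|F_p(x)\|/\|x\|$. The resulting map $G$ is admissible, equals the identity near $0$, and has no zero other than $0$.

Let $F(x)=G(x+te)$ and $x^*=-te$. The germ of $F$ at each $x_k$ is the answer given in Step 2. By induction, the method applied to $F$ produces the same points $x_1,\dots,x_N$. Assertions (i)–(iii) follow. □

Exponential growth is the correct order here. The closed ball of radius $t$ about $x_0$ has an $\hat r/2$-net of at most $(1+4t/\hat r)^n$ points, and one of these lies in the uniqueness ball.

**Theorem 4.6.** *Let $t>\hat r$. There are $r>t$ and $c,\alpha>0$, depending only on $L$ and $t$, with the following property. Let $n\ge2$, $N\ge1$, $x_0\in\mathbb R^n$ and a randomized method be given. Then some smooth map $F$ satisfies $\mathrm H(1,L,r)$ at a zero $x^*$ with $\|x_0-x^*\|=t$, and*

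$$\Pr\big\{\|x_k-x^*\|>\hat r\ \text{ and }\ \|F(x_k)\|\ge c/2\ \text{ for all } k\le N\big\}\ge1-N\exp(-\alpha n).$$

*Proof.* Let $x_0=0$. For a unit vector $e$, apply Step 1 above with $p=\langle\cdot,e\rangle$ and $z=te$. This gives an admissible map $G_e$ with

$$G_e(x+te)=cw-\kappa x\qquad(\|x\|<\sigma). \tag{4.7}$$

By the observation after Lemma 4.3, $\sigma>0$ can be chosen independent of $n$ and $e$. Decrease it so that $\kappa\sigma\le c/2$ and $\sigma\le t-\hat r$.

Put $\Phi(x)=cw-\kappa\,\zeta(\|x\|)x$, where $\zeta$ is a smooth cutoff equal to $1$ on $[0,\sigma/2]$ and to $0$ beyond $\sigma$. Then $\|\Phi\|\ge c/2$, and $\Phi$ does not depend on $e$.

Let $r'=\sqrt{t^2+\sigma^2/8}$ and fix $r\in(t,r')$. Take a smooth cutoff $\xi$ equal to $1$ on $[0,r]$ and to $0$ beyond $r'$, and define

$$F_e(x)=\Phi(x)+\xi(\|x+te\|)\big(G_e(x+te)-\Phi(x)\big).$$

This map satisfies $\mathrm H(1,L,r)$ at $x^*=-te$. It equals $\Phi$ outside the closed set

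$$C_e=\{x:\ \|x\|\ge\sigma/2,\ \|x+te\|\le r'\},$$

which contains the closed uniqueness ball. For $x\in C_e$,

$$-2t\langle x,e\rangle\ge\|x\|^2-\sigma^2/8\ge\|x\|^2/2\ge\sigma\|x\|/4.$$

Run the method on $\Phi$, and choose $e$ uniformly at random, independently of the seed. By (2.5), the probability that one of $x_1,\dots,x_N$ lies in $C_e$ is at most $N\exp(-\alpha n)$, where $\alpha=\sigma^2/(128t^2)$. The same bound then holds over the seed alone for some fixed $e$. Outside this event the runs on $\Phi$ and on $F_e$ coincide, which proves the theorem. □

## 5. Applications

The conditions considered below are stronger than (2.1), so we first extend Theorem 4.6 to them.

**Proposition 5.1.** *Let $L(u)=\sum_{j\ge2}j(j-1)c_ju^{j-2}$ on $[0,R)$, with $c_j\ge0$ and $c_2>0$. Let $\hat r<t<R$. Then Theorem 4.6 holds with $r<R$ and with maps which also satisfy $F'(x^*)=I$ and*

$$\|F''(x)\|\le L(\|x-x^*\|)\qquad\text{on }\mathbf B(x^*,r).$$

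*Proof.* For a unit vector $e$ and $x=se+v$ with $v\perp e$, put

$$P_j(x)=\operatorname{Re}\big((s+i\|v\|)^j\big)\,e+\operatorname{Im}\big((s+i\|v\|)^j\big)\,\frac v{\|v\|}.$$

This is a homogeneous polynomial of degree $j$, and

$$\|P_j(x)\|=\|x\|^j,\qquad P_j(te)=t^je,\qquad P_j'(te)=jt^{j-1}I.$$

By Banach's theorem [3], a symmetric multilinear map on a Hilbert space has the same norm as its associated polynomial. Hence $\|P_j''(x)\|\le j(j-1)\|x\|^{j-2}$.

Let $\theta=\hat r/t$ and $G(x)=x-\sum_jc_j\theta^{j-1}P_j(x)$. Then $\|G''(x)\|\le\theta L(\|x\|)$ on $\mathbf B(0,R)$. Since $\sum_jc_j\hat r^{j-1}=a(\hat r)=1$, we have $G(te)=0$ and $G'(te)=-\kappa I$ with $\kappa>0$.

Apply Lemma 4.2 at $te$. Then add $c\,\psi(\langle x,e\rangle)w$, where $\psi$ is smooth, vanishes below $t/3$ and equals $1$ above $2t/3$. Because $L\ge2c_2>0$, the bound $L(\|x\|)$ on the second derivative holds for small $\varepsilon$ and $c$, independent of $n$ and $e$. The resulting maps $G_e$ satisfy (4.7). The proof of Theorem 4.6 now applies, with $\sigma$ small enough that $r'<R$. □

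### 5.1. The classical Lipschitz condition

For constant $L$ we have $\bar r=2/(3L)$ and $\hat r=2/L$. If the Lipschitz condition holds between all pairs of points of the ball, the optimal shift is particularly simple.

**Theorem 5.2.** *Let $x^*$ solve (1.1), with $\langle F'(x^*)y,y\rangle\ge\mu\|y\|^2$ for all $y$. Suppose that*

$$\|F'(x)-F'(x')\|\le\mu L\|x-x'\|\qquad\text{for } x,x'\in\mathbf B(x^*,r). \tag{5.1}$$

*Let $t_0>0$ satisfy $\|x_0-x^*\|\le t_0<\min\{r,2/L\}$. Put $t_{k+1}=Lt_k^2/2$, and use (3.3) with $Lt_{k+1}$ in place of $\lambda(t_k)$. Then the iterates are well defined, and*

$$\|x_k-x^*\|\le\Big(\frac{Lt_0}{2}\Big)^{2^k-1}t_0\qquad(k\ge0).$$

*If $\dim H\ge2$, no method using only $F(x_0)$ and $F'(x_0)$ has a smaller worst-case bound for $k=1$ on this class.*

*Proof.* Assume (2.2), and rescale so that $L=1$. Let $x=x_k$ satisfy $\|x\|\le t=t_k$, and put $\lambda=t^2/2$. Since $1+\lambda>t$, Lemma 2.2 gives $y=x_{k+1}$. We must show that $\|y\|\le\lambda$. Put

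$$Q=\langle y-x,y\rangle=\|y-x/2\|^2-\|x\|^2/4.$$

For any $y'$ in the closed ball with diameter $[0,x]$, the Taylor estimates at $x$ and at $0$ give

$$\|E_x(y')\|\le\tfrac12\|y'-x\|^2+\tfrac12\|y'\|^2=\langle y'-x,y'\rangle+\tfrac12\|x\|^2. \tag{5.2}$$

If $Q\le0$, then (5.2) applies to $y$, and (2.4) gives $(\|y\|-\lambda)(\|y\|-Q)\le0$. Hence $\|y\|\le\lambda$.

If $Q>0$, apply (5.2) to the projection of $y$ onto that ball. As $E_x$ is Lipschitz with constant $\|x\|$,

$$\|E_x(y)\|\le\tfrac12\|x\|^2+\|x\|\big(\|y-x/2\|-\tfrac12\|x\|\big)=\|x\|\,\|y-x/2\|\le\sqrt{2\lambda Q+\lambda^2}.$$

Now (2.4) gives $\|y\|^2+\lambda Q\le\frac12\|y\|^2+\lambda Q+\frac12\lambda^2$, and again $\|y\|\le\lambda$.

For optimality let $\rho=t_0^2/2$, $h=\sqrt{t_0^2-\rho^2}$ and $x_0=\rho+ih\in\mathbb C$. The map

$$F(z)=(1+ih)z-z^2/2$$

satisfies the hypotheses at $0$, and $F(x_0)=ih$, $F'(x_0)=1-\rho$. The map $-\overline{F(2\rho-\bar z)}$ has the same value and derivative at $x_0$ and satisfies the hypotheses at $2\rho$. Conclude as in Theorem 4.4. □

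By Proposition 5.1, no method with a dimension-free cost can replace $2/L$ in Theorem 5.2 by a larger number.

### 5.2. The $\gamma$-condition

Let $x^*$ solve (1.1), with $\langle F'(x^*)y,y\rangle\ge\mu\|y\|^2$ for all $y$. A $C^2$ map $F$ satisfies the $\gamma$-condition on $\mathbf B(x^*,r)$, where $0<\gamma r\le1$, if

$$\|F''(x)\|\le\frac{2\mu\gamma}{(1-\gamma\|x-x^*\|)^3}\qquad\text{on }\mathbf B(x^*,r). \tag{5.3}$$

Integration along rays gives (2.1) with $L(u)=2\gamma/(1-\gamma u)^3$. Here

$$a(t)=\frac{\gamma t}{1-\gamma t},\qquad b(t)=\frac{\gamma t}{(1-\gamma t)^2},\qquad\hat r=\frac1{2\gamma}.$$

Theorem 3.2, inequality (3.2) and Proposition 5.1 with $c_j=\gamma^{j-1}$ give the following.

**Corollary 5.3.** *Assume the conditions above. If $x_0\in\mathbf B(x^*,r)$ and $\|x_0-x^*\|\le t_0<1/(2\gamma)$, then Algorithm 3.1 converges R-quadratically to $x^*$. With $v_k=\gamma t_k$,*

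$$\|x_{k+1}-x^*\|\le\frac{v_k}{\sqrt{v_k^2+(1-v_k)^2(1-2v_k)^2}}\,\|x_k-x^*\|.$$

*For each $t\in(1/(2\gamma),1/\gamma)$, the lower bound of Theorem 4.6 holds for maps satisfying (5.3) on a ball of some radius $r>t$.*

### 5.3. Analytic cases

Keep the assumptions on $x^*$ and $\mu$ from Section 5.2. Suppose that $F$ is the sum of its Taylor series at $x^*$ on $\mathbf B(x^*,r)$, and that for some $\gamma>0$

$$\|F^{(j)}(x^*)\|\le\mu\,j!\,\gamma^{j-1}\qquad(j\ge2).$$

If $\gamma r\le1$, termwise differentiation gives (5.3).

**Corollary 5.4.** *Under these assumptions, let $\|x_0-x^*\|\le t_0<r\le1/(2\gamma)$. Then Algorithm 3.1, with $L(u)=2\gamma/(1-\gamma u)^3$, converges R-quadratically to $x^*$.*

The maps used in our exponential lower bounds are smooth but not analytic. We therefore do not assert that $1/(2\gamma)$ is optimal within the analytic class.

## References

[1] I. K. Argyros, *A unifying local–semilocal convergence analysis and applications for two-point Newton-like methods in Banach space*, J. Math. Anal. Appl. **298** (2004), 374–397.

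[2] K. Ball, *An elementary introduction to modern convex geometry*, in: Flavors of Geometry, MSRI Publ. 31, Cambridge Univ. Press, 1997, pp. 1–58.

[3] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math. **7** (1938), 36–44.

[4] O. P. Ferreira and G. N. Silva, *Local convergence analysis of Newton's method for solving strongly regular generalized equations*, arXiv:1604.04568.

[5] S. M. Goldfeld, R. E. Quandt and H. F. Trotter, *Maximization by quadratic hill-climbing*, Econometrica **34** (1966), 541–551.

[6] R. Hildebrand, *Optimal step length for the Newton method near the minimum of a self-concordant function*, arXiv:2003.08650.

[7] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.

[8] R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim. **22** (2012), 914–935.

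[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. **108** (2006), 177–205.

[11] A. Rubbens, N. Bousselmi, J. M. Hendrickx and F. Glineur, *Performance estimation of second-order optimization methods on classes of univariate functions*, arXiv:2506.22764.

[12] G. N. Silva, *Local convergence of Newton's method for solving generalized equations with monotone operator*, arXiv:1603.05280.

[13] S. Smale, *Newton's method estimates from data at one point*, in: The Merging of Disciplines, Springer, New York, 1986, pp. 185–196.

[14] H. Su, L. Zhang and J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, arXiv:2609.06946.

[15] J. F. Traub and H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*, J. Assoc. Comput. Mach. **26** (1979), 250–258.

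[16] L. U. Uko, *Generalized equations and the generalized Newton method*, Math. Program. **73** (1996), 251–268.

[17] J. Wang, *Convergence ball of Newton's method for generalized equation and uniqueness of the solution*, J. Nonlinear Convex Anal. **16** (2015), 1847–1859.

[18] X. H. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal. **20** (2000), 123–134.
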